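\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\atp}{atp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator*{\avg}{avg}

\title{On Approximating Non-Convex Quadratically Constrained Quadratic Programs via Higher-Order Graph Neural Networks:\\ Tight Ratios for Four Standard Classes}
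\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message-passing graph neural networks (GNNs) represent the optimal values of convex quadratically constrained quadratic programs (QCQPs), but not those of general non-convex ones. Methods for non-convex QCQPs are usually judged by their approximation ratio, with semidefinite relaxation as the benchmark. We determine the best worst-case ratio within which GNNs of order $k$, without node identifiers or random features, can estimate the optimal value on four standard homogeneous classes. For $m$ constraints and all $2\le k\le m$, the ratio is $2\ln(m/k)$, up to a doubly logarithmic term, for quadratic maximization over concentric ellipsoids. It is $\Theta((m/k)^2)$ for real and $\Theta(m/k)$ for complex multicast beamforming with constraints of bounded rank. For maximizing a convex quadratic form over the cube, it tends to $\pi/2$ as $m/k\to\infty$. On these classes, a network of order $k$ thus behaves like semidefinite relaxation on a problem with $m/k$ constraints. The lower bounds are unconditional and hold at every depth and width. The upper bounds concern expressive power and do not depend on the number of variables.
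\end{abstract}

\section{Introduction}

\emph{Quadratically constrained quadratic programs} (QCQPs) optimize a quadratic function under quadratic inequalities. Many instances from signal processing and combinatorial optimization are non-convex and NP-hard. Their standard treatment is \emph{semidefinite relaxation} (SDR), which replaces $xx^\top$ by a positive semidefinite matrix~\cite{LMSYZ}. With $m$ constraints, SDR has approximation ratio $O(\log m)$ for maximization over concentric ellipsoids~\cite{NRT} and $\pi/2$ for convex maximization over the cube~\cite{Nes}. For real and complex multicast beamforming its ratios are $O(m^2)$ and $O(m)$~\cite{LSTZ}.

\emph{Graph neural networks} (GNNs) offer a learned alternative, and their expressive power on convex problems is well understood. Message passing represents linear programs~\cite{ChenLP} and convex quadratic programs~\cite{ChenQP}. Wu et al.~\cite{Wu} introduced a tripartite graph for QCQPs and proved that message passing on it represents convex instances. They also gave non-convex counterexamples, and left open what stronger architectures achieve in the non-convex case. More recently, Qian and Morris~\cite{QM} showed that a second-order architecture represents linear semidefinite programs.

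These results do not say \emph{how accurate a GNN can be on non-convex QCQPs, or what order it needs to improve on SDR}. We answer both questions for the classes above. Our contributions are the following.
\begin{itemize}
\item \textbf{Solution Transfer.} If order-$k$ GNNs cannot separate two instances of a class, then an optimal solution of one yields a solution of the other, with a loss bounded in terms of $m/k$. This is a non-convex counterpart of the key lemma of~\cite{Wu}. For beamforming it rests on a localized plank theorem (Lemma~\ref{lem:plank}).
\item \textbf{Matching Counterexamples.} We construct inseparable pairs whose optimal values differ by essentially the same factor, for every $2\le k\le m$.
\item \textbf{Tight Ratios.} The optimal ratio is therefore determined asymptotically, including the leading constant, for ellipsoids and for the cube. For beamforming with constraints of bounded rank, it is determined up to a constant factor.
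\end{itemize}

Unconditional inapproximability in this model was studied by Atserias and Dawar~\cite{AD} for constraint satisfaction and vertex cover, building on Cai, F\"urer and Immerman~\cite{CFI}. Our counterexamples follow their approach. They use the Hadamard predicate~\cite{ST}, the local consistency argument of~\cite{Sch}, and the contrast between concentrated and spread vectors exploited in~\cite{BRS}. For efficient algorithms, conditional hardness results include a factor $(\log n)^{1-o(1)}$ for Boolean quadratic programs~\cite{MZ}, a factor $\pi/2-\varepsilon$ in the convex case~\cite{BRS}, and a constant factor for real beamforming~\cite{KLLSW}. They do not apply to networks of unrestricted size.

Our upper bounds fix a few dominant directions and round the rest, as in the rounding of semidefinite hierarchies~\cite{BaRS,GS}. They also draw on Gluskin's use of Gaussian correlation~\cite{Glu}, on Forster's scaling~\cite{For}, and on the real and complex plank theorems and their variational proofs~\cite{Bang,Ball,OM}.

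\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$, $a_+=\max(a,0)$, $\langle A,B\rangle=\tr(A^\top B)$ and $\|y\|_H^2=y^*Hy$. An unmarked norm is Euclidean for vectors and spectral for matrices. The symbol $\avg$ denotes a uniform average. For $\F\in\{\R,\C\}$ we put $\beta=\dim_\R\F$. Throughout, $L=m/k$.

\section{Graph Representation of Non-Convex QCQPs}

\subsection{Four Classes of QCQPs}

The \emph{ellipsoid class} $\cE$ consists of the problems
\begin{equation}\label{eq:E}
\max_{x\in\R^n}\ x^\top Cx\qquad\text{s.t.}\quad x^\top A_ix\le1\quad\forall i\in[m],
\end{equation}
where $C$ is any symmetric matrix, $A_i\succeq0$ and $\sum_iA_i\succ0$. It contains the \emph{box-constrained} problems, whose constraints are $x_i^2\le1$. The \emph{cube class} $\cP$ consists of the box-constrained problems with $C\succeq0$.

Fix an integer $d\ge1$. The \emph{beamforming classes} $\cB_\R$ and $\cB_\C$ consist of the problems
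\begin{equation}\label{eq:B}
\min_{x}\ \|x\|^2\qquad\text{s.t.}\quad\|B_ix\|^2\ge1\quad\forall i\in[m],
\end{equation}
where $x$ is a vector over $\F$ and each $B_i$ is a nonzero matrix over $\F$ with at most $d$ rows. Standard multicast beamforming is the case $d=1$. A complex instance is regarded as a real QCQP in the real and imaginary parts of $x$. In real coordinates we write $\|B_ix\|^2=x^\top A_ix$ and $C=I$.

In all four classes the optimal value $\OPT(\I)$ of an instance $\I$ is finite, nonnegative and attained. For a class $\cC$, let $\cC(m)$ be the set of its instances with at most $m$ constraints and any number of variables.

\subsection{Tripartite Representation of QCQPs}

We use the graph of~\cite{Wu}. Write an instance as the minimization of $\frac12x^\top Qx$ subject to $\frac12x^\top Q^ix+b^i\le0$. Its graph $G$ has three types of nodes.
\begin{itemize}
\item $V_1$ has a node $u_j$ for each variable.
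\item $V_2$ has a node $v_{j,l}$, $j\le l$, for each monomial $x_jx_l$ that occurs in the instance. The \emph{code} of a symmetric matrix $(q_{j,l})$ is the vector on $V_2$ with entries $2q_{j,l}$ for $j<l$ and $q_{j,j}$ for $j=l$. The features on $V_2$ are the code of $Q$.
\item $V_3$ has a node $c_i$ with feature $b^i$ for each constraint.
\end{itemize}
The vector of edge weights from $v_{j,l}$ to $V_1$ is $e_j+e_l$. The vector of edge weights from $c_i$ to $V_2$ is the code of $Q^i$. Our instances have no linear terms or variable bounds, so all other weights vanish and the features on $V_1$ are constant. We put $V=V_1\cup V_2\cup V_3$.

\section{Theoretical Results}

\subsection{GNNs of order $k$}

We consider the folklore architecture~\cite{Maron}. The \emph{atomic type} $\atp(\mathbf v)$ of a tuple of nodes is the real vector listing their types, features, pairwise weights and equalities. A GNN of order $k$ keeps a state for each $\mathbf v\in V^k$.
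\begin{itemize}
\item \textbf{Embedding Layer.} $h^0(\mathbf v)=g^0(\atp(\mathbf v))$.
\item \textbf{Update Layers.} With $\mathbf v[i\gets z]$ denoting $\mathbf v$ with its $i$-th entry replaced by $z$,
\[
h^{t}(\mathbf v)=g^t\Big(h^{t-1}(\mathbf v),\ \sum_{z\in V}f^t\big(\atp(\mathbf v,z),h^{t-1}(\mathbf v[1\gets z]),\dots,h^{t-1}(\mathbf v[k\gets z])\big)\Big).
\]
\item \textbf{Readout Layer.} $F(\I)=f_{\rm out}\big(\sum_{\mathbf v}h^T(\mathbf v)\big)$.
\end{itemize}
The depth $T$ and the widths are arbitrary, and the maps are arbitrary continuous functions. There are no node identifiers or random features. Order one includes the tripartite message-passing GNNs of~\cite{Wu} with graph-level output.

\begin{definition}[Approximation ratio]\label{def:ratio}
GNNs of order $k$ \emph{achieve ratio} $\rho\ge1$ on $\cC(m)$ if, for every Borel probability measure $\mathbb P$ on $\cC(m)$ and all $\delta,\varepsilon>0$, some GNN $F$ of order $k$ satisfies
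\[
\mathbb P\big\{\OPT(\I)-\delta\le F(\I)\le\rho\OPT(\I)+\delta\big\}>1-\varepsilon .
\]
We denote the infimum of such $\rho$ by $\rho_k(\cC,m)$, with $\inf\emptyset=\infty$.
\end{definition}

Ratio one is universal approximation of the optimal value in the sense of~\cite{Wu}. We write $\I\equiv_k\I'$ if every GNN of order $k$ gives the same output on $\I$ and $\I'$.

\subsection{Tight approximation ratios for non-convex QCQPs}

The positive results follow from one lemma.

\begin{lemma}[Solution transfer]\label{lem:transfer}
Let $2\le k\le m$, and let $\I,\I'\in\cC(m)$ satisfy $\I\equiv_k\I'$. Then $\I'$ has a feasible solution whose objective value is worse than $\OPT(\I)$ by a factor of at most
\begin{itemize}
\item[(i)] $2\ln L+5\ln\ln(3L)+30$, if $\cC=\cE$;
\item[(ii)] $384\,(6\beta dL)^{2/\beta}$, if $\cC=\cB_\F$;
\item[(iii)] $\pi/2$, if $\cC=\cP$.
\end{itemize}
\end{lemma}

For convex problems, a solution is transferred by averaging it over color classes. Here that average may be zero. Marking $k-2$ variables, however, makes averaging preserve a spectral subspace of dimension up to $k-2$. The work lies in choosing this subspace so that the remaining directions can be rounded at the price of only $m/k$ constraints. The proof is in Appendix~\ref{app:upper}.

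Our main theorem shows that these losses are optimal.

\begin{theorem}\label{thm:main}
Fix the rank bound $d$. Uniformly over all integers $2\le k\le m$,
\begin{align*}
\rho_k(\cE,m)&=2\ln\frac mk+O\Big(\ln\ln\frac{3m}k\Big),&
\rho_k(\cB_\R,m)&=\Theta\Big(\frac{m^2}{k^2}\Big),\\
\rho_k(\cP,m)&=\frac\pi2-o(1)\quad\text{as }\frac mk\to\infty,&
\rho_k(\cB_\C,m)&=\Theta\Big(\frac mk\Big).
\end{align*}
The formula for $\cE$ also holds for its box-constrained subclass. The implied constants are absolute, except that those in the beamforming upper bounds depend on $d$.
\end{theorem}

Order two thus already attains the SDR guarantees recalled in the introduction. No order $m^{o(1)}$ improves the leading term $2\ln m$ for ellipsoids, and no order $o(m)$ improves the constant $\pi/2$. For ellipsoids and beamforming, a bounded ratio is possible exactly when $k=\Omega(m)$. The theorem is proved in Appendix~\ref{app:main}.

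\subsection{Instances that GNNs of order $k$ cannot separate}\label{sec:neg}

The assumption $k\ge2$ cannot be dropped, even for the trust-region subproblem.

\begin{proposition}\label{prop:one}
$\rho_1(\cE,1)=\infty$.
\end{proposition}

At higher orders the obstructions are the following pairs.

\begin{proposition}\label{prop:pairs}
There are absolute constants $c,c',L_0>0$ with the following property. For $k\ge2$ and $L=m/k\ge L_0$, each of the four classes contains instances $\I\equiv_k\I'$, with at most $m$ constraints and at most $m$ variables, such that $\OPT(\I)>0$ and $\OPT(\I)\ge\rho\OPT(\I')$. Here
\begin{itemize}
\item[(i)] $\rho=2\ln L-c'\ln\ln L$ for $\cE$, and the instances are box-constrained;
\item[(ii)] $\rho=cL^{2/\beta}$ for $\cB_\F$, and the instances have $d=1$;
\item[(iii)] $\rho=\pi/2-o(1)$ for $\cP$, where $o(1)\to0$ as $L\to\infty$, uniformly in $k$.
\end{itemize}
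\end{proposition}

All pairs come from one construction, which views a vector $x$ through many small Fourier transforms. In one instance, some $x$ makes every transform a standard basis vector. In the other, random signs force the transforms to spread out. The signs can be undone locally, so a GNN does not detect them, while the optimal value does. Both propositions are proved in Appendix~\ref{app:lower}.

\subsection{Discussions}

Theorem~\ref{thm:main} is a worst-case statement about expressive power. Like the universal approximation theorem of~\cite{Wu}, it bounds neither the size of the networks nor the cost of training them. Its lower bounds use highly symmetric instances and do not cover networks with identifiers or random features. The beamforming lower bounds remain valid for constraints of unrestricted rank, but we prove the matching upper bounds only for bounded rank.

\section{Conclusions}

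We have determined how the accuracy of GNNs depends on their order for four standard classes of non-convex QCQPs. In each of them, raising the order to $k$ has the effect of dividing the number of constraints by $k$. It remains open whether this also holds for beamforming constraints of unrestricted rank, and how large a network must be to attain the optimal ratio.

\appendix

\section{Detailed proof of main theorem}\label{app:main}

\subsection{Sketch of the proof}
\begin{itemize}
\item[(i)] \textbf{Reduction to pairs.} The ratio $\rho_k$ is the largest quotient of optimal values of two equivalent instances (Proposition~\ref{prop:ratio}).
\item[(ii)] \textbf{Upper bounds.} Equivalent instances share a matrix algebra, even after $k-2$ variables are marked. We pass part of a solution through this algebra and round the rest (Appendix~\ref{app:upper}).
\item[(iii)] \textbf{Lower bounds.} Random parity systems give equivalent instances with distant optimal values (Appendix~\ref{app:lower}).
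\end{itemize}

\subsection{The $k$-dimensional WL-test}

The $k$-dimensional Weisfeiler--Leman (WL) test is the order-$k$ GNN with sums replaced by multisets and continuous maps replaced by injective ones. It separates exactly the pairs that these GNNs separate. Indeed, its colors determine the states, by induction on the layer. Conversely, only finitely many arguments occur on two given graphs, so continuous maps can give them distinct one-hot codes, and sums of such codes determine multisets.

We also use the \emph{bijective game} with $k+1$ pairs of pebbles. In each round, Spoiler lifts a pair, Duplicator chooses a bijection $\psi$ between the node sets, and Spoiler places the pair on some $z$ and $\psi(z)$. Duplicator wins if the pebbled tuples always have equal atomic types. By~\cite{CFI,Hella}, she has a winning strategy exactly when the test does not separate the graphs, that is, when $\I\equiv_k\I'$.

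For tuples of equal length at most $k+1$, each taken from either graph, write $\mathbf v\sim\mathbf w$ if Duplicator wins from that position. This is an equivalence relation. It refines atomic types and is preserved by deleting or permuting entries. Moreover, if $\mathbf v\sim\mathbf w$ have length at most $k$, then some bijection $\psi$ satisfies
\begin{equation}\label{eq:ext}
(\mathbf v,z)\sim(\mathbf w,\psi(z))\qquad\text{for all nodes }z.
\end{equation}

\subsection{Proof of main theorem}

\begin{proposition}\label{prop:ratio}
GNNs of order $k$ achieve ratio $\rho$ on $\cC(m)$ if and only if $\OPT(\I)\le\rho\OPT(\I')$ for all $\I\equiv_k\I'$ in $\cC(m)$.
\end{proposition}

\begin{proof}
For necessity, apply Definition~\ref{def:ratio} to the uniform measure on $\{\I,\I'\}$ with $\varepsilon=1/2$. This gives $\OPT(\I)-\delta\le\rho\OPT(\I')+\delta$ for every $\delta>0$.

For sufficiency, partition $\cC(m)$ by size and sparsity pattern. On each of these countably many parts, GNNs are continuous and $\OPT$ is semialgebraic, hence Borel. By Lusin's theorem there is a compact set $K$ with $\mathbb P(K)>1-\varepsilon$ on which $\OPT$ and all GNNs are continuous. The quotient $K/{\equiv_k}$ is compact. The GNNs separate its points, so it is Hausdorff. They also form an algebra containing the constants, since two networks can be run side by side.

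On the quotient, let $\ell$ be the maximum of $\OPT$ over a class, and let $u$ be $\rho$ times the minimum. By assumption $\ell\le u$. The sets $\{\ell\ge a\}$ and $\{u\le a\}$ are images of compact sets, so $\ell$ is upper semicontinuous and $u$ is lower semicontinuous. The Kat\v etov--Tong theorem gives a continuous function between them. By the Stone--Weierstrass theorem, some GNN is within $\delta$ of that function on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:ratio}, the upper bounds follow from Lemma~\ref{lem:transfer}, and the lower bounds for $L\ge L_0$ follow from Proposition~\ref{prop:pairs}. The same argument applies to the box-constrained subclass. For $L<L_0$ the bound $\rho_k\ge1$ suffices.
\end{proof}

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:upper}

Throughout this appendix $\I\equiv_k\I'$, the data of $\I'$ are primed, $x$ is an optimal solution of $\I$, and $\tau=\OPT(\I)$. We may assume $\tau>0$.

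\subsection{Marking variables}

\begin{lemma}\label{lem:alg}
For each tuple $J$ of at most $k-2$ variables of $\I$, there are a unital algebra $\cA_J\subseteq\R^{n\times n}$ closed under transposition, a subspace $\cV_J\subseteq\R^n$, and a partition of the constraints into \emph{classes}. There are also a unital homomorphism $M\mapsto M'$ on $\cA_J$ that preserves transposes and traces, and an isometry $\mu\mapsto\mu'$ on $\cV_J$. After reindexing the constraints of $\I'$, the following hold.
\begin{itemize}
\item[(a)] $\cA_\emptyset\subseteq\cA_J$, and the classes for $J$ refine those for $\emptyset$.
\item[(b)] $\cA_J\cV_J\subseteq\cV_J$, and $e_j\in\cV_J$ for $j\in J$. If $\mu\in\cV_J$, then $\mu\mu^\top\in\cA_J$, with image $\mu'\mu'^\top$.
\item[(c)] $C\in\cA_J$, with image $C'$. If $w$ is constant on classes, then $\sum_iw_iA_i\in\cA_J$, with image $\sum_iw_iA_i'$.
\item[(d)] For symmetric $M\in\cA_J$, the number $\langle A_i,M\rangle$ depends only on the class of $i$ and equals $\langle A_i',M'\rangle$.
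\end{itemize}
\end{lemma}

\begin{proof}
Repeated use of \eqref{eq:ext} gives a tuple $J'\sim J$ in the graph $G'$ of $\I'$. Color a node $z$ of $G$ by the $\sim$-class of $(J,z)$, and a pair $(y,z)$ by that of $(J,y,z)$. Color $G'$ in the same way, using $J'$. By \eqref{eq:ext}, each color occurs equally often in the two graphs. The classes are the colors of the constraint nodes, and we reindex so that $c_i$ and $c_i'$ have the same color.

Call a vector or matrix indexed by nodes \emph{invariant} if its entries depend only on colors. Its primed version has the same entry for each color in $G'$. Since $|J|+2\le k$, equation \eqref{eq:ext} shows that the color of $(y,z)$ determines the number of nodes $v$ with prescribed colors of $(y,v)$ and $(v,z)$. Hence matrix products preserve invariance and commute with priming. The same holds for matrix--vector products, outer products, transposition, taking the diagonal ($\diag$) and forming a diagonal matrix ($\Diag$). The feature vectors and the blocks of the weight matrix are invariant, and priming sends them to those of $G'$.

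Let $\cA_J$ and $\cV_J$ consist of the invariant matrices and vectors on $V_1$. Then (a) and (b) are immediate. Let $W$ be the $V_1\times V_2$ block of weights, and $W_3$ the $V_2\times V_3$ block. The symmetric matrix supported on $V_2$ with code $q$ is
\[
\tfrac12\big(W\Diag(q)W^\top-\Diag(Wq)\big).
\]
The code of $Q$ is a feature vector and the code of $\sum_iw_iQ^i$ is $W_3w$, which proves (c). Finally, (d) follows from
\[
\big(\langle Q^i,M\rangle\big)_i=\tfrac12W_3^\top\big(\diag(W^\top MW)-W^\top\diag M\big).\qedhere
\]
\end{proof}

Let $\Pi_J$ be the orthogonal projector onto $\cV_J$. We use four consequences of the lemma.
\begin{itemize}
\item[(F1)] If $M\in\cA_J$ is symmetric, then $M$ and $M'$ have the same spectrum, because their powers have the same traces. Every function $h(M)$ is a polynomial in $M$, so it lies in $\cA_J$ and has image $h(M')$.
\item[(F2)] $\Pi_J$ commutes with $\cA_J$, by (b) and closure under transposition. Thus $\Pi_JM\Pi_J\preceq M$ for every $M\succeq0$ in $\cA_J$.
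\item[(F3)] For $\mu\in\cV_J$, the objective and constraint values of $\mu'$ in $\I'$ equal those of $\mu$ in $\I$. The constraint values are constant on classes.
\item[(F4)] If $M\in\cA_\emptyset$ has rank at most $k-2$, then its range lies in some $\cV_J$. Indeed, let $J$ index a basis among the columns $Me_j$.
\end{itemize}

\subsection{Ellipsoids and the cube}

Let $X$ be the orthogonal projection of $xx^\top$ onto $\cA_\emptyset$. It is symmetric, and
\begin{equation}\label{eq:proj}
\langle M,X\rangle=x^\top Mx\qquad(M\in\cA_\emptyset).
\end{equation}
Applied to the spectral projectors of $X$, this shows that $X\succeq0$ and that $x$ lies in the range of $X$. Applied to $C$, it gives $\langle C,X\rangle=\tau$. Applied to the sum of the $A_i$ in a class, it gives $\langle A_i,X\rangle\le1$, by (d). Therefore
\begin{equation}\label{eq:sdr}
X'\succeq0,\qquad\langle A_i',X'\rangle\le1,\qquad\langle C',X'\rangle=\tau .
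\end{equation}
Nesterov's theorem~\cite{Nes} states that if $C',X'\succeq0$ and $\diag X'\le\mathbf 1$, then some $y\in\{\pm1\}^n$ has $y^\top C'y\ge\frac2\pi\langle C',X'\rangle$. This proves part (iii).

For part (i), let $\lambda_j$ be the eigenvalues of $K=X^{1/2}CX^{1/2}\in\cA_\emptyset$, and put
\[
s=2\ln L+5\ln\ln(3L)+26,\qquad\kappa=\frac\tau{k-1},\qquad\nu_j=\min\big((\lambda_j)_+,\kappa\big),\qquad T=\sum_j\nu_j .
\]

\paragraph{Case 1: $T\le(1-1/s)\tau$.}
Write $K=K_1+K_2-K_3$, where the matrices $K_a\succeq0$ are the spectral parts for $[\kappa,\infty)$, $(0,\kappa)$ and $(-\infty,0)$. Then $\operatorname{rank}K_1\le T/\kappa<k-1$ and $\tr K_2\le T$. Let $Z$ be the pseudoinverse of $X^{1/2}$, and put $C_a=ZK_aZ\in\cA_\emptyset$. On the range of $X$, the quadratic forms of $C$ and $C_1+C_2-C_3$ agree. By \eqref{eq:proj}, $x^\top C_2x=\tr K_2\le T$.

By (F4), choose $J$ so that $\cV_J$ contains the range of $C_1$, and let $\mu=\Pi_Jx$. By (F2), $\mu$ lies in the range of $X$ and $\mu^\top C_3\mu\le x^\top C_3x$. Also $\mu^\top C_1\mu=x^\top C_1x$. Hence
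\[
\mu^\top C\mu\ \ge\ x^\top(C_1-C_3)x\ \ge\ \tau-T\ \ge\ \tau/s .
\]
By (F2), the average of $\mu^\top A_i\mu$ over each class is at most $1$. By (F3), $\mu'$ is therefore feasible for $\I'$, with value at least $\tau/s$.

\paragraph{Case 2: $T>(1-1/s)\tau$.}
Let $h(\lambda)=\min(1,\kappa/\lambda)$ for $\lambda>0$, and $h(\lambda)=0$ otherwise. For a standard Gaussian vector $g$, put $y=X'^{1/2}h(K')^{1/2}g$. By (F1), $y^\top C'y$ is distributed as $\sum_j\nu_jg_j^2$. By \cite[Lemma 1]{LM}, this sum is at most $T-2\|\nu\|\sqrt a$ with probability at most $e^{-a}$. Since $\|\nu\|^2\le\kappa T$ and $T\ge\tau/2$,
\begin{equation}\label{eq:low}
\Pr\big\{y^\top C'y\le(1-1/s)T\big\}\le\exp\Big(-\frac T{4\kappa s^2}\Big)\le\exp\Big(-\frac{k-1}{8s^2}\Big).
\end{equation}

The covariance of $y$ is at most $X'$. By \eqref{eq:sdr}, $y^\top A_i'y$ is a nonnegative combination of $\chi_1^2$ variables of total weight at most $1$. Convexity gives $\E\exp(a\,y^\top A_i'y)\le(1-2a)^{-1/2}$ for $0<a<1/2$. Taking $a=(1-1/s)/2$ yields
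\[
\Pr\{y^\top A_i'y>s\}\le\gamma:=\sqrt s\,e^{-(s-1)/2}\le\tfrac12 .
\]
The Gaussian correlation inequality~\cite{Royen} states that the centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. Thus
\begin{equation}\label{eq:all}
\Pr\{y^\top A_i'y\le s\text{ for all }i\}\ge(1-\gamma)^m\ge e^{-2m\gamma}.
\end{equation}
Since $m/(k-1)\le2L$ and $s\le33\ln(3L)$,
\[
\frac{16ms^2\gamma}{k-1}\le53\,L\,s^{5/2}e^{-s/2}\le53\cdot33^{5/2}e^{-13}<1 .
\]
So the probability in \eqref{eq:all} exceeds that in \eqref{eq:low}. For some outcome, $y/\sqrt s$ is feasible for $\I'$ and has value at least $(1-1/s)^2\tau/s\ge\tau/(s+4)$. This proves part (i).

\subsection{A localized plank theorem}

Plank theorems find a point that is far from each of several hyperplanes. We need such a point near a given center $\mu$, at a distance that is charged only to the constraints violated by $\mu$.

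\begin{lemma}\label{lem:plank}
Let $B_i\ne0$ be finitely many matrices over $\F$, let $w_i>0$, and let $H\succ0$ satisfy $H\succeq\sum_iw_iB_i^*B_i$. For a vector $\mu$ put
\[
\sigma_i=w_i\|B_iH^{-1}B_i^*\|,\qquad D=\sum_iw_i\big(1-\|B_i\mu\|\big)_+^2 .
\]
Then some $y$ satisfies $\|y-\mu\|_H^2\le2D$ and $\|B_iy\|\ge\frac18\sigma_i^{1/\beta}$ for all $i$.
\end{lemma}

\begin{proof}
Write $a_i=B_i\mu$, $u_i=B_i(y-\mu)$ and $R=\|y-\mu\|_H^2$, so that $\sum_iw_i\|u_i\|^2\le R$. By the definition of $\sigma_i$, there is a vector $\xi_i$ with $\|B_i\xi_i\|=1$ and $\|\xi_i\|_H^2=w_i/\sigma_i$.

\emph{Real case.} Choose unit vectors $n_i$ with $a_i=\|a_i\|n_i$, and put
\[
\varphi_i(y)=\|B_iy\|-n_i^\top B_iy,\qquad\Psi(y)=\tfrac12\sum_iw_i\varphi_i(y)-R .
\]
With $r_i=\max(1,\|a_i\|)$, we have
\[
\varphi_i(y)\le\frac{\|B_iy-r_in_i\|^2}{2r_i}\le\|u_i\|^2+(1-\|a_i\|)_+^2 .
\]
Hence $\Psi(y)\le(D-R)/2$, while $\Psi(\mu)=0$. So $\Psi$ has a maximizer $y$, and it satisfies $R\le D$.

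Compare $\Psi(y)$ with the mean of $\Psi(y\pm s\xi_i)$. Every $\varphi_j$ is convex, and the mean of $\|B_i(y\pm s\xi_i)\|$ is at least $s$. Therefore
$\frac12w_i(s-\|B_iy\|)\le s^2w_i/\sigma_i$.
The choice $s=\sigma_i/4$ gives $\|B_iy\|\ge\sigma_i/8$.

\emph{Complex case.} Jensen's formula, applied to the components along $a$ and along $b$, gives
\begin{equation}\label{eq:jensen}
\avg_{|z|=s}\ln\|a+zb\|\ \ge\ \ln\max(\|a\|,s\|b\|).
\end{equation}
Call $i$ \emph{bad} if $\|a_i\|<1/2$, and \emph{good} otherwise. The bad indices have total weight at most $4D$. Put
\[
\varphi_i(y)=\begin{cases}\ln\|B_iy\|,&i\text{ bad},\\[2pt] \ln\dfrac{\|B_iy\|}{\|a_i\|}-\dfrac{\operatorname{Re}a_i^*u_i}{\|a_i\|^2},&i\text{ good},\end{cases}
\qquad\quad\Psi(y)=\tfrac18\sum_iw_i\varphi_i(y)-R .
\]
By \eqref{eq:jensen}, the mean of each $\varphi_i$ over a circle in a complex line is at least its value at the center. For good $i$ we have $\varphi_i(\mu)=0$, and the inequality $\ln r\le(r^2-1)/2$ gives $\varphi_i(y)\le2\|u_i\|^2$. The good indices thus contribute at most $R/4$ to $\Psi(y)$. It follows that $\Psi\to-\infty$ at infinity. As $\Psi$ is upper semicontinuous and not identically $-\infty$, it has a maximizer $y$ with finite value.

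First average $\Psi$ over the circle $\mu+z(y-\mu)$, $|z|=1/2$, on which the quadratic term equals $R/4$. The good terms have nonnegative means. By \eqref{eq:jensen}, each bad $\varphi_i$ has mean at least $\varphi_i(y)-\ln3$. Maximality of $y$ gives
\[
\frac R4-R\ \ge\ -\frac{4D\ln3}8-\frac R4,\qquad\text{so}\qquad R\le D\ln3 .
\]
Next average over the circle $y+z\xi_i$, $|z|=s$. By \eqref{eq:jensen} and maximality,
$\frac18w_i(\ln s-\ln\|B_iy\|)\le s^2w_i/\sigma_i$.
The choice $s=\sqrt{\sigma_i}/4$ gives $\|B_iy\|\ge\sqrt{\sigma_i}/(4\sqrt e)\ge\sqrt{\sigma_i}/8$.
\end{proof}

\subsection{Beamforming}

Put $\theta=(k-1)/(3m)$, so that $1/(6L)\le\theta\le1/3$. For positive weights $w$, let
\[
M=\sum_iw_iA_i,\qquad H=I/\tau+M,\qquad\ell_i=w_i\langle A_i,H^{-1}\rangle .
\]

\paragraph{Choosing the weights.}
Minimize $\ln\det H-\theta\sum_i\ln w_i$ over the weights in $(0,36]$ that are constant on the classes for $J=\emptyset$. A minimizer exists, because the function tends to $+\infty$ when any weight tends to zero. The derivative with respect to the logarithm of a class weight is the sum of $\ell_i-\theta$ over that class. By Lemma~\ref{lem:alg}(c,d) and (F1), $\ell_i$ is constant on classes. So at the minimizer
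\[
\ell_i\le\theta\ \text{ for all }i,\qquad\ell_i=\theta\ \text{ whenever }w_i<36 .
\]

\paragraph{Choosing the center.}
Every eigenvalue of $M$ that is at least $1/\tau$ contributes at least $1/2$ to $\tr(MH^{-1})=\sum_i\ell_i\le\theta m$. There are thus at most $2\theta m<k-1$ such eigenvalues. By (F1) and (F4), their eigenvectors lie in some $\cV_J$. Let $\mu=\Pi_Jx$. Then $x-\mu$ is orthogonal to these eigenvectors. As $\|B_ix\|\ge1$,
\[
\sum_iw_i(1-\|B_i\mu\|)_+^2\le(x-\mu)^\top M(x-\mu)\le\|x-\mu\|^2/\tau\le1 .
\]

\paragraph{Rounding in $\I'$.}
By Lemma~\ref{lem:alg}, $\|\mu'\|^2\le\tau$ and $\|B_i'\mu'\|=\|B_i\mu\|$. Moreover, $H'=I/\tau+\sum_iw_iA_i'$ gives the same numbers $\ell_i$. The matrix $H'$ is the real form of $I/\tau+\sum_iw_iB_i'^*B_i'$, so Lemma~\ref{lem:plank} applies with center $\mu'$, with $D\le1$ and with $\sigma_i\ge\ell_i/(\beta d)$. The resulting vector $y$ satisfies $\|y-\mu'\|^2\le2\tau$, and hence $\|y\|^2\le6\tau$.

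If $w_i<36$, then $\|B_i'y\|\ge\eta:=\frac18(\theta/(\beta d))^{1/\beta}$. If $w_i=36$, then $\|B_i'\mu'\|\ge5/6$ and $\|B_i'(y-\mu')\|\le\sqrt2/6$, so $\|B_i'y\|\ge1/2\ge\eta$. Thus $y/\eta$ is feasible for $\I'$, with value at most $384(6\beta dL)^{2/\beta}\tau$. This proves part (ii) and completes the proof of Lemma~\ref{lem:transfer}.\qed

\section{Proof of propositions in Section~\ref{sec:neg}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:one}}

We shift the example of~\cite{Wu}. Maximize $-x^\top(A+\frac32I)x$ subject to $\|x\|^2\le1$, where $A$ is the adjacency matrix of either two triangles or a hexagon. The optimal values are $0$ and $1/2$. Partition each tripartite graph into the variables, the squares, the mixed monomials and the constraint. These partitions have the same sizes and features, and the same numbers of edges of each weight from any node of one part to another part. Hence the instances are $\equiv_1$-equivalent, and Proposition~\ref{prop:ratio} excludes every finite ratio.\qed

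\subsection{Random parity systems}

Let $t\ge4$ be a power of two, and let $\Gamma$ be the vector space over $\mathbb Z_2$ with $t$ elements. Write $\chi_\alpha(u)=(-1)^{\alpha\cdot u}$ and $\hat y(\alpha)=\avg_u\chi_\alpha(u)y(u)$, so that $\|\hat y\|^2=\avg_u|y(u)|^2$. The functions $\pm\chi_\alpha$ form a group $\mathcal H$ under multiplication. Put
\[
N=2^{13}t^{11}k,\qquad r=4tk .
\]
A \emph{system} is a list of $t^2N$ maps $S:\Gamma\to[N]$, called \emph{views}. Given signs $b_S\in\{\pm1\}^\Gamma$ and $x\in\F^N$, let $p_S^b(x)$ be the Fourier transform of $u\mapsto b_S(u)x_{S(u)}$. For the all-one signs we have $p_S^{\mathbf1}(\mathbf1)=e_0$.

A \emph{check} is a subset of $\Gamma$ over which every element of $\mathcal H$ has product $1$. It has even size and sum zero, so a nonempty check has at least four elements. A \emph{derivation} $z$ assigns a check $z_S$ to each view. Let $|z|$ be the number of nonempty $z_S$. Let $\partial z$ be the set of $j$ that equal $S(u)$ for an odd number of pairs $(S,u)$ with $u\in z_S$, and let $b(z)=\prod_S\prod_{u\in z_S}b_S(u)$. Derivations form a group under symmetric difference, and $\partial$ and $b$ are homomorphisms. The system is \emph{expanding} if $|\partial z|\ge|z|$ whenever $|z|\le2r$.

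\begin{lemma}\label{lem:random}
A uniformly random system is expanding with probability at least $2/3$. Moreover, every system has signs $b$ such that
\begin{equation}\label{eq:flat}
\avg_S\|p_S^b(x)\|_4^4\le4/t\qquad\text{for all }x\in[-1,1]^N .
\end{equation}
\end{lemma}

\begin{proof}
Fix $s\le2r$ views and reveal their $ts$ values one at a time. With $q=\lceil3s/2\rceil$, the probability that at least $q$ values repeat an earlier one is at most $\binom{ts}q(ts/N)^q\le(2t^2s/N)^{3s/2}$. There are at most $(et^2N/s)^s$ choices of views. The union bound over all choices and all $s$ is at most
\[
\sum_{s=1}^{2r}\big(8t^5\sqrt{s/N}\big)^s\le\sum_{s\ge1}4^{-s}=\tfrac13 .
\]
Outside this event, a derivation with $|z|=s\le2r$ has $|\partial z|\ge4s-2\cdot\frac{3s}2=s$.

The left side of \eqref{eq:flat} is convex in $x$, so it suffices to consider $x\in\{\pm1\}^N$. For fixed $x$ and uniformly random $b$, the terms $\|p_S^b(x)\|_4^4$ are independent, lie in $[0,1]$, and have mean at most $3/t$. By Hoeffding's inequality, \eqref{eq:flat} fails at $x$ with probability at most $e^{-2N}<2^{-N}$.
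\end{proof}

Fix an expanding system and any signs $b$. For $U\subseteq[N]$ with $|U|\le r$, let $Z_U=\{z:|z|\le r,\ \partial z\subseteq U\}$. Call $\sigma\in\{\pm1\}^U$ \emph{admissible} if $\prod_{j\in\partial z}\sigma_j=b(z)$ for all $z\in Z_U$.

\begin{lemma}\label{lem:local}
The empty assignment is admissible, and so is every restriction of an admissible assignment. An admissible assignment extends admissibly to every superset of size at most $r$. If its domain contains the image of $S$, then $b_S\cdot(\sigma\circ S)\in\mathcal H$.
\end{lemma}

\begin{proof}
A sum $z$ of two elements of $Z_U$ has $|z|\le2r$, and hence $|z|\le|\partial z|\le r$. So $Z_U$ is a group, and expansion shows that $\partial$ is injective on it. Therefore $\partial z\mapsto b(z)$ is a character of the subgroup $\partial Z_U\subseteq\mathbb Z_2^U$. The admissible assignments are exactly the characters of $\mathbb Z_2^U$ that extend it. This gives the first two claims.

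For $U\subseteq U'$ we have $\partial Z_{U'}\cap\mathbb Z_2^U=\partial Z_U$. Two characters that agree on the intersection of their domains have a common extension to $\mathbb Z_2^{U'}$, which gives the third claim. For the last, the derivations supported on $S$ show that $b_S\cdot(\sigma\circ S)$ has product $1$ over every check. By duality it lies in $\mathcal H$.
\end{proof}

\subsection{Equivalent instances}

Let $\cT\subseteq\F^\Gamma$ be a finite set of \emph{tests}, closed under negation and under the translations $f\mapsto f(\cdot+\gamma)$. For $f\in\cT$ define the linear form
\begin{equation}\label{eq:form}
a_{S,f}^b(x)=\sum_\alpha f(\alpha)\,p_S^b(x)(\alpha)=\sum_u\hat f(u)\,b_S(u)\,x_{S(u)},
\end{equation}
and identify it with its coefficient vector. Note that $a^{\mathbf1}_{S,f}(\mathbf1)=f(0)$. Let $\pi_j$ be the fraction of pairs $(S,u)$ with $S(u)=j$. Then $\avg_S\|p_S^b(x)\|^2=\sum_j\pi_j|x_j|^2$. We use three kinds of instances $\I^b$, of which the first and the third are real.
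\begin{itemize}
\item[(E)] The variables are $z_{j,+},z_{j,-}$ and $y_{S,f}$, each with square at most $1$. With $x_j=(z_{j,+}-z_{j,-})/2$ and a constant $\Lambda>0$, maximize
\[
\avg_S\|p_S^b(x)\|^2-\Lambda\sum_{S,f}\big(y_{S,f}-a_{S,f}^b(x)\big)^2 .
\]
\item[(B)] The variables are $z_{j,+},z_{j,-}\in\F$, for $\pi_j>0$. With $x_j=(z_{j,+}-z_{j,-})/\sqrt{2\pi_j}$, minimize $\|z\|^2$ subject to $|a_{S,f}^b(x)|^2\ge1$ for all $S,f$.
\item[(P)] The variables are $y_{S,f}$, each with square at most $1$. Maximize $N\big\|\avg_{S,f}y_{S,f}\,a_{S,f}^b\big\|^2$.
\end{itemize}

\begin{lemma}\label{lem:equiv}
For an expanding system and any signs $b$, we have $\I^{\mathbf1}\equiv_k\I^b$ in all three cases.
\end{lemma}

\begin{proof}
Give each node a \emph{scope} in $[N]$. A variable or constraint indexed by $(j,\pm)$ has scope $\{j\}$, and one indexed by $(S,f)$ has the image of $S$ as its scope. The scope of a monomial is the union of those of its two variables.

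An admissible $\sigma$ defines a relabeling $\psi_\sigma$ of the nodes whose scopes lie in its domain. It sends $(j,\pm)$ to $(j,\pm\sigma_j)$, acting alike on real and imaginary parts. If $b_S\cdot(\sigma\circ S)=\epsilon\chi_\gamma$, it sends $(S,f)$ to $(S,f^\sigma)$, where $f^\sigma=\epsilon f(\cdot+\gamma)$. On monomials it acts through their variables. Since $\widehat{f^\sigma}=\epsilon\chi_\gamma\hat f$, equation \eqref{eq:form} gives
\begin{equation}\label{eq:flip}
\big(a^b_{S,f^\sigma}\big)_j=\sigma_j\big(a^{\mathbf1}_{S,f}\big)_j\qquad\text{for all $j$ in the image of }S.
\end{equation}

It follows that $\psi_\sigma$ carries each coefficient of $\I^{\mathbf1}$ on these nodes to an equal coefficient of $\I^b$. For (B), for (P), and for the terms of (E) that contain $y$, this is immediate from \eqref{eq:flip}. For the remaining terms of (E), closure of $\cT$ under translations gives $\sum_f\hat f(u)\hat f(u')=0$ for $u\ne u'$. These terms therefore add up to a diagonal form in $x$ that does not depend on $b$.

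Suppose the domain of $\sigma$ has size at most $2t(k+1)$. Then $\psi_\sigma$ also preserves whether a monomial occurs, in both directions. Indeed, $2t(k+1)+t\le r$, so $\sigma$ extends to the scope of any constraint that witnesses an occurrence.

Duplicator maintains an admissible $\sigma$ on the union of the pebbled scopes, such that the pebbles are matched by $\psi_\sigma$. When a pair is lifted, she restricts $\sigma$. She then groups together the nodes that differ only in their signs $\pm$ and tests $f$. Nodes in one group have the same scope. For each group she extends $\sigma$ to that scope by Lemma~\ref{lem:local}, and uses the resulting relabeling on the group. Together these maps form a bijection, and every placement preserves her invariant. So she wins.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pairs}(i)}

Let $s$ be large, and let $t\in[s^{16},2s^{16})$ be a power of two. Let $\Omega$ be the set of unit vectors $p\in\R^\Gamma$ with $\|p\|_\infty\le s^{-2}$. We claim that for $p\in\Omega$ and uniformly random $f\in\{\pm1\}^\Gamma$, the sum $Y=f^\top p$ satisfies
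\begin{equation}\label{eq:tail}
\Pr\{Y\ge s\}\ge e^{-s^2/2}/(12s).
\end{equation}
To see this, tilt the measure by $e^{sY}$. The signs remain independent, with means $\tanh(sp_\alpha)$. Now $Y$ has mean in $[s-\frac1{3s},s]$ and variance in $[1-s^{-2},1]$, and its centered summands are bounded by $2s^{-2}$. The Berry--Esseen error is thus $O(s^{-2})$. For large $s$, the event $s\le Y\le s+1/s$ therefore has tilted probability at least $1/(4s)$. Also $\E e^{sY}=\prod_\alpha\cosh(sp_\alpha)\ge e^{s^2/2-1/12}$. Undoing the tilt gives probability at least $e^{s^2/2-1/12}e^{-s^2-1}/(4s)$, which proves \eqref{eq:tail}.

The set $\Omega$ contains a $1/(s\sqrt t)$-net of size at most $(3s\sqrt t)^t<e^{t^2}$. Draw $\lceil12st^2e^{s^2/2}\rceil$ random sign vectors. By \eqref{eq:tail} and a union bound, with positive probability each point of the net has inner product at least $s$ with one of them. Fix such an outcome, and let $\cT$ be its closure under negation and translations. Then every $p\in\Omega$ has a test $f\in\cT$ with $f^\top p\ge s-1/s$.

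Suppose $p\in\R^\Gamma$ satisfies $|f^\top p|\le1$ for all $f\in\cT$. Then $\|p\|\le(s-1/s)^{-1}$ or $\|p\|\le s^2\|p\|_\infty$. In either case,
\begin{equation}\label{eq:gadget}
\|p\|^2\le\frac1{s^2-2}+s^4\|p\|_4^2 .
\end{equation}

Take an expanding system and signs $b$ satisfying \eqref{eq:flat}, and form the instances (E). The point $x=\mathbf1$, $y_{S,f}=f(0)$ shows that $\OPT(\I^{\mathbf1})\ge1$. At a feasible point of $\I^b$ with zero penalty, \eqref{eq:gadget} applies to every $p_S^b(x)$. By \eqref{eq:flat} and the Cauchy--Schwarz inequality, the objective there is at most
\[
\frac1{s^2-2}+\frac{2s^4}{\sqrt t}\le\frac1{s^2-4}.
\]
By compactness, $\OPT(\I^b)\le1/(s^2-5)$ for sufficiently large $\Lambda$.

The numbers of variables and of constraints both equal $2N+t^2N|\cT|=O(ks^{257}e^{s^2/2})$. Choose $s^2=2\ln L-260\ln(2\ln L)$. For large $L$ this number is at most $ks^{260}e^{s^2/2}\le m$. Lemma~\ref{lem:equiv} completes the proof.\qed

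\subsection{Proof of Proposition~\ref{prop:pairs}(ii)}

Let $t=256$ and $0<\eta<1$. Choose an $\eta$-net of size $O(\eta^{-\beta})$ inside $\{\zeta\in\F:t\le|\zeta|\le24t^2\}$. For distinct $\alpha,\gamma\in\Gamma$ and each $\zeta$ in the net, take the test with $f(\alpha)=2t$, $f(\gamma)=\zeta$ and all other entries $1$. Let $\cT$ consist of these tests and their negatives. Form the instances (B) from an expanding system and signs $b$ satisfying \eqref{eq:flat}.

For a given $x$, the least value of $\|z\|^2$ is $\sum_j\pi_j|x_j|^2=\avg_S\|p_S^b(x)\|^2$. Every test has $|f(0)|\ge1$, so $x=\mathbf1$ gives $\OPT(\I^{\mathbf1})\le1$. In particular, the forms $a^{\mathbf1}_{S,f}$ are nonzero. By \eqref{eq:flip} so are the forms $a^b_{S,f}$, and both instances belong to $\cB_\F$.

Now let $x$ be feasible for $\I^b$. Then every $p=p_S^b(x)$ is nonzero. Let $p_\alpha$ and $p_\gamma$ be its largest and second largest entries in modulus. Call $S$ \emph{peaked} if $|p_\gamma|\le|p_\alpha|/(8t)$.

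\emph{At most half of the views are peaked.} Let $\omega_j=x_j/|x_j|$, with $\omega_j=1$ if $x_j$ is zero or absent. For a peaked view, Fourier inversion gives $b_S(u)x_{S(u)}=p_\alpha\chi_\alpha(u)(1+\epsilon_u)$ with $|\epsilon_u|\le1/8$. The phase of $1+\epsilon_u$ has real part at least $7/9$, so $|p_S^b(\omega)(\alpha)|\ge7/9$. Hence
\[
\|p_S^b(\operatorname{Re}\omega)\|_4^4+\|p_S^b(\operatorname{Im}\omega)\|_4^4\ge1/16 .
\]
By \eqref{eq:flat}, this holds for a fraction at most $128/t=1/2$ of the views.

\emph{Every other view has $\|p\|\ge1/\eta$.} The number
$\zeta^*=-\big(2tp_\alpha+\sum_{\alpha'\ne\alpha,\gamma}p_{\alpha'}\big)/p_\gamma$
has modulus in $[t,24t^2]$. The test given by the nearest point of the net satisfies $1\le|a_{S,f}^b(x)|\le\eta|p_\gamma|$.

It follows that $\OPT(\I^b)\ge1/(2\eta^2)$. There are $O(k\eta^{-\beta})$ variables and constraints. Taking $\eta$ to be a large constant multiple of $L^{-1/\beta}$ and applying Lemma~\ref{lem:equiv} completes the proof.\qed

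\subsection{Proof of Proposition~\ref{prop:pairs}(iii)}

Take $\cT=\{\pm1\}^\Gamma$ and the instances (P). Their size is $k$ times a function of $t$, so we may let $t\to\infty$ with $L$. By duality,
\[
\OPT(\I^b)^{1/2}=\max_{\|x\|^2=N}\ \avg_{S,f}|a_{S,f}^b(x)| .
\]
The vector $x=\mathbf1$ gives $\OPT(\I^{\mathbf1})\ge1$. Now choose both the system and the signs uniformly at random.

For fixed $x$ and $f$, equation \eqref{eq:form} writes $Y=a_{S,f}^b(x)$ as $\sum_u\hat f(u)Y_u$. Here $\|\hat f\|=1$, and the $Y_u$ are independent and symmetric with variance one. Hence
\[
\E\cos(vY)\ge\prod_u\big(1-\hat f(u)^2v^2/2\big)\qquad\text{for }0\le v\le1/\|\hat f\|_\infty .
\]
The product tends to $e^{-v^2/2}$ as $\|\hat f\|_\infty\to0$. In the identity $\E|Y|=\frac2\pi\int_0^\infty(1-\E\cos vY)\,v^{-2}\,dv$, the integrand is at most $\min(1/2,2v^{-2})$. Thus $\E|Y|\le\sqrt{2/\pi}+o(1)$ as $\|\hat f\|_\infty\to0$, uniformly in $x$. Since $\avg_f\|\hat f\|_4^4\le3/t$ and always $\E|Y|\le1$, we obtain
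\[
\E\avg_{S,f}|a_{S,f}^b(x)|\le\sqrt{2/\pi}+o(1)\qquad(t\to\infty),
\]
uniformly in $x$ and $k$.

For fixed $f$, the vectors $a_{S,f}^b$ are independent, with $\E\|a_{S,f}^b\|^2=1$. Let $\epsilon_S$ be independent random signs. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor of two and give
\[
\E\max_{\|x\|^2=N}\Big|\avg_S|a_{S,f}^b(x)|-\E|a_{S,f}^b(x)|\Big|\le4\sqrt N\ \E\Big\|\avg_S\epsilon_Sa_{S,f}^b\Big\|\le\frac4t .
\]
By Markov's inequality, the average over $f$ of these maxima is at most $12/t$ with probability at least $2/3$. By Lemma~\ref{lem:random}, this happens for some expanding system. For that system and its signs, $\OPT(\I^b)\le2/\pi+o(1)$, and Lemma~\ref{lem:equiv} completes the proof.\qed

\end{document}
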